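\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Spectrum Estimation from Corrupted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a $d$-dimensional covariance matrix can be estimated from far fewer than $d$ samples. We ask whether this remains possible when an adversary replaces an $\eta$ fraction of the $n\le d$ samples. Statistically, it does: for every fixed $\eta<1/2$, the optimal Wasserstein error has order $\log(2d/n)/\log d$, as it does for clean data. We also find the robust sample complexity of the $k$th spectral moment, $k\ge3$, which is $d^{1-1/(k-1)}$ in place of $d^{1-2/k}$. Computationally, the answer is different. If $n\le d^{1-c}$, then by altering an arbitrarily small constant fraction of the samples, an adversary can make any well-conditioned spectrum look like any other with the same first three moments, to every polynomial test of degree $d^{\Omega(1)}$. More generally, we give a polynomial-time estimator with error $O(\log(2d/n)/\log(1/\eta))$, and a matching low-degree lower bound for $n\le d^{1-c}$. Thus robust estimation to accuracy $\epsilon$ takes $d^{1-\Theta(\epsilon)}$ samples, while low-degree methods need $d^{1-o(1)}$.
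\end{abstract}

\section{Introduction}

With fewer samples than dimensions, a general covariance matrix cannot be estimated, and neither can its eigenvectors. Kong and Valiant~\cite{KV} showed that its eigenvalues can. Their estimator averages products of inner products around cycles of samples, and recovers the $k$th moment of the spectrum from about $d^{1-2/k}$ samples.

The signal that this method extracts is faint. When $n\ll d$, the centered and rescaled Gram matrix of the samples has a nearly semicircular spectrum, and the $k$th population moment appears in it as a correction of size $(n/d)^{k/2-1}$. Replacing an $\eta$ fraction of the samples can change that spectrum by order $\eta$, which is far more. The usual remedy of taking a median over batches does not help, because a batch that is large enough to be informative will contain many corrupted samples. This leads to our question: \emph{Can the population spectrum be recovered from a sublinear number of samples when a constant fraction of them are corrupted, and can this be done efficiently?}

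We answer the first part affirmatively, with optimal rates. We answer the second part negatively in the low-degree model of computation. In that model, with $n\le d^{1-c}$, corruption hides everything about the spectrum except its first three moments.

\subsection{Setup and Definitions}

We use the model of~\cite{KV}. The clean data matrix is $Y=XS\in\mathbb R^{n\times d}$, where $X$ has i.i.d.\ entries with mean $0$, variance $1$ and fourth moment $\beta$. Its rows $y_1,\dots,y_n$ are the samples. The covariance $\Sigma=S^TS$ has eigenvalues in $[0,1]$. We write $p_\Sigma$ for their empirical distribution and $\alpha_k=\tr(\Sigma^k)/d$ for its moments. The data are \emph{Gaussian} if $X$ is.

An \emph{$\eta$-adversary} inspects $Y$ and replaces at most $b=\lfloor\eta n\rfloor$ rows by arbitrary vectors. The estimator sees the result and knows $\eta$. Its error is the Wasserstein distance $W_1(\hat p,p_\Sigma)$. For distributions with $d$ equally weighted atoms, this is the average absolute error in the sorted eigenvalues. An estimator \emph{achieves} an error if it does so with probability at least $3/4$, for every $S$ and every $\eta$-adversary.

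Our computational lower bounds take the following form.

\begin{definition}\label{def:disguise}
Let $O$ be a uniformly random orthogonal matrix. Let $P$ be the law of $n$ clean samples from $N(0,O\Sigma'O^T)$. Let $Q$ be the law of the output of an adversary that is given $n$ samples from $N(0,O\Sigma O^T)$. The adversary \emph{disguises $\Sigma$ as $\Sigma'$ to degree $D$} if every polynomial $\Phi$ of degree at most $D$ in the entries of the data matrix satisfies
\[
|\E_Q\Phi-\E_P\Phi|\le D^{-1}\sqrt{\Var_P\Phi}.
\]
\end{definition}

This is the standard low-degree criterion~\cite{Hop,KWB}. Polynomials of logarithmic degree already capture spectral methods, and failure at degree $d^{\Omega(1)}$ is commonly taken as evidence against all polynomial-time algorithms. It is not a proof of that conclusion, and some general forms of the heuristic are false~\cite{BHJK}. The statements that we prove about polynomials are unconditional.

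Throughout, $n\le d$ and $n$ exceeds a large constant. We fix $\eta_0<1/2$ and assume $\eta\le\eta_0$. Constants may depend on $\eta_0$ and $\beta$.

\subsection{Related Work}\label{sec:related}

\noindent\textbf{Spectrum Estimation from Clean Samples.}
El Karoui~\cite{EK} inverted the Marchenko--Pastur equation by linear programming, and proved consistency when $n$ is proportional to $d$. Kong and Valiant~\cite{KV} reached the sublinear regime, using the cycle statistics of Li, Nguyen and Woodruff~\cite{LNW}. Later work treats trace functionals of covariance operators~\cite{Kol}, sketches of Schatten norms~\cite{Yang}, and spectra of quantum states~\cite{FOW,BST}. These results concern uncorrupted observations. We know of no earlier consistent estimator of the spectrum with $n=O(d)$ and a constant fraction of corruptions.

\medskip\noindent\textbf{Robust Estimation and Testing.}
Efficient robust estimation in high dimensions began with~\cite{DKKLMS,LRV}. For $\eta$ below an absolute constant, the mean of a distribution with covariance $V$ can be estimated in polynomial time to error $O(\sqrt{\tr V/n}+\sqrt{\eta\|V\|})$~\cite{DL,DKP}. Applied to $yy^T$, this estimates $\Sigma$ to Frobenius error $O(d/\sqrt n+1)$. It therefore estimates the spectrum to any fixed accuracy $\epsilon$ from $O(d/\epsilon^2)$ samples, but says nothing when $n\le d$. Testing $\Sigma=I$ at constant Frobenius distance becomes as expensive as learning once there are corruptions~\cite{DK}. Closer to our positive results is the analysis of robust mean testing by Canonne et al.~\cite{CHLLN}, which controls a quadratic statistic over all large subsets of the sample. Searching for a subset that passes such a check is the resilience principle of~\cite{SCV}.

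\medskip\noindent\textbf{Computational Lower Bounds.}
Diakonikolas, Kane and Stewart~\cite{DKS} proved statistical query lower bounds for robust covariance estimation in operator norm by hiding one direction. Bandeira, Kunisky and Wein~\cite{BKW} planted one vector undetectably in a random matrix. A change in one direction moves $p_\Sigma$ by only $O(1/d)$, whereas we have to move a constant fraction of the eigenvalues. Our adversary does this by a polynomial change of variables in the Gram matrix, an idea related to the free transport of Guionnet and Shlyakhtenko~\cite{GS}. The last step of its analysis follows the low-degree calculation for tensor PCA~\cite{KWB}.

\subsection{Summary of Approach and Results}

Our estimators start from the fact that the spectrum of a random matrix concentrates with tails of order $e^{-n^2t^2}$~\cite{GZ}, while there are only $2^n$ subsets of the sample. Hence \emph{every} large subset of the clean sample has the right spectrum, to polynomial precision. This gives the following rate for the moments.

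\begin{theorem}[Robust Moment Estimation]\label{thm:mom}
Fix $k\ge3$ and let the data be Gaussian. There is an estimator of $\alpha_k$ that achieves error
\[
C_k\Big(\frac dn\Big)^{k/2-1}\Big(\frac1n+\frac{\eta\sqrt{\log(1/\eta)}}{\sqrt n}\Big).
\]
No estimator achieves error $c_k\min\{1,(d/n)^{k/2-1}(1/n+\eta/\sqrt n)\}$.
\end{theorem}

So nearly $\sqrt n$ corruptions cost nothing, and a constant fraction raises the sample complexity to $d^{1-1/(k-1)}$. This is still sublinear for every $k$. For the spectrum as a whole, corruption changes the optimal error by at most a constant factor.

\begin{theorem}[Robust Spectrum Estimation]\label{thm:main}
There is an estimator of $p_\Sigma$ that achieves error $C\log(2d/n)/\log d$. No estimator achieves error $c\log(2d/n)/\log d$, even for Gaussian data with $\eta=0$.
\end{theorem}

Both estimators search over subsets and take exponential time. In polynomial time we obtain weaker guarantees.

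\begin{theorem}[Efficient Estimation]\label{thm:eff}
\emph{(a)} For $\eta\ge1/n$, a polynomial-time estimator of $p_\Sigma$ achieves error $C\log(2d/n)/\log(1/\eta)$.

\emph{(b)} For Gaussian data and $\eta\le1/10$, a polynomial-time estimator of $\alpha_3$ achieves error $C\sqrt d\,n^{-3/4}\log^{3/2}n$.
\end{theorem}

Our main lower bound shows that low-degree methods cannot avoid these losses.

\begin{theorem}[Disguising a Spectrum]\label{thm:hard}
For every $c>0$ there is $c'>0$ such that the following holds for large $d$. Let $n\le d^{1-c}$ and $\eta\ge1/n$. Let $\Sigma,\Sigma'$ have eigenvalues in $[1/2,1]$ and the same first $k-1$ spectral moments. Suppose that either
\begin{enumerate}
\item[(a)] $k\ge4$ and $\eta\ge2(n/d)^{(k-2)/16}$, or
\item[(b)] $k=3$, $\eta\ge c$ and $n\le d^{2/3-c}$.
\end{enumerate}
Then a polynomial-time $\eta$-adversary disguises $\Sigma$ as $\Sigma'$ to degree $d^{c'}$. Moreover, for every $\eta\ge1/n$ there is a pair satisfying (a) with
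\[
W_1(p_\Sigma,p_{\Sigma'})\ge c_0\min\Big\{1,\frac{\log(d/n)}{\log(1/\eta)}\Big\},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

For constant $\eta$, condition (a) holds with $k=4$. For example, a spectrum with equal masses at $5/8$ and $7/8$ can be disguised as one with masses $1/8,3/4,1/8$ at $1/2,3/4,1$. The adversary chooses a random set of rows and records it in a centered indicator vector $s$. It then adjusts those rows so that, for each cycle of samples, the difference between the two models is multiplied by four coordinates of $s$. Detecting the difference resembles finding a spike $s^{\otimes4}$ in a noisy tensor, at a strength below the low-degree threshold.

\begin{cor}[Statistical--Computational Gap]
Fix sufficiently small constants $\eta,\epsilon>0$, with $\epsilon$ small in terms of $k$ in the case of moments. As $d\to\infty$, estimation to error $\epsilon$ from Gaussian data takes the following numbers of samples. In the last column, the upper bounds are polynomial-time algorithms and the lower bounds are in the sense of Definition~\ref{def:disguise}.
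\begin{center}\upshape
\begin{tabular}{l|ccc}
 & clean & corrupted & corrupted, efficient\\\hline
$\alpha_3$ & $\Theta(d^{1/3})$ & $\Theta(d^{1/2})$ & $d^{2/3\pm o(1)}$\\
$\alpha_k$, $k\ge4$ & $\Theta(d^{1-2/k})$ & $\Theta(d^{1-1/(k-1)})$ & $d^{1\pm o(1)}$\\
$p_\Sigma$ & $d^{1-\Theta(\epsilon)}$ & $d^{1-\Theta(\epsilon)}$ & $d^{1\pm o(1)}$
\end{tabular}
\end{center}
\end{cor}

The corollary combines the four theorems, the spectra of Section~\ref{sec:family}, and the $O(d/\epsilon^2)$ bound of Section~\ref{sec:related}. The clean moment rates are those of~\cite{KV,LNW}. We do not know whether Theorem~\ref{thm:hard} extends to $n$ proportional to $d$.

\subsection{Organization of Paper}

Sections~\ref{sec:mom} and~\ref{sec:spec} give the estimators for the moments and for the spectrum. Section~\ref{sec:lower} proves the statistical lower bounds, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Appendix~\ref{ap:mp} contains a uniform form of the Marchenko--Pastur equation, and Appendix~\ref{ap:three} proves Theorem~\ref{thm:eff}(b).

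\section{Estimating the Spectral Moments Robustly}\label{sec:mom}

In this section the data are Gaussian. We may then write $YY^T=X\Lambda X^T$, where $\Lambda$ is the diagonal matrix of eigenvalues of $\Sigma$. Set
\[
Z=\frac{YY^T-\tr(\Sigma)I}{\sqrt{nd}},\qquad \kappa_1=0,\qquad \kappa_j=\Big(\frac nd\Big)^{j/2-1}\alpha_j\quad(j\ge2).
\]
Bernstein's inequality and a net of the sphere give
\begin{equation}\label{eq:norm}
\Pr[\|Z\|>t]\le\exp\big(-cn\min\{t^2,t\sqrt{d/n}\}\big)\qquad(t\ge C).
\end{equation}
For a symmetric matrix $\Theta$ of formal variables, the identity $\E e^{x^TAx/2}=\det(I-A)^{-1/2}$, applied to each column $x$ of $X$, gives
\begin{equation}\label{eq:cgf}
\cK_Z(\Theta):=\log\E\exp\Big(\frac n2\tr\Theta Z\Big)=\frac n2\sum_{j\ge2}\frac{\kappa_j}{j}\tr\Theta^j .
\end{equation}

We will use the following form of the genus expansion, here and in Section~\ref{sec:hard}. Consider $k$ traces of the form $\tr(C_1ZC_2Z\cdots C_eZ)$, with $e\ge1$ and deterministic matrices $C_i$. Suppose that they contain $L$ letters $Z$ in total. Each letter has two index slots. Let $\pi_1$ match the two slots of each letter, and let $\pi_2$ match the slots on either side of each $C_i$. A \emph{diagram} is a perfect matching $\sigma$ of the $2L$ slots such that $\pi_1\cup\pi_2\cup\sigma$ is connected. Let $2q_1,\dots,2q_H$ be the lengths of the cycles of $\pi_1\cup\sigma$. Call the cycles of $\pi_2\cup\sigma$ \emph{loops}, and let $F$ be their number.

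\begin{lemma}\label{lem:diagram}
The joint cumulant of the $k$ traces equals
\[
\sum_{\text{diagrams}}n^{H-L}\prod_{h=1}^H\kappa_{q_h}\prod_{\text{loops}}\tr(\text{product of the $C_i$ or $C_i^T$ along the loop}).
\]
Every diagram satisfies $\chi:=k+H+F-L\le2$ and $L\ge k+H-1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cgf}, the joint cumulant of $q$ entries of $Z$ is $n^{1-q}\kappa_q$ times the number of matchings of their slots that pair equal indices and form a single cycle with $\pi_1$. Summing over set partitions, and then over indices, shows that the joint moment of the traces is the displayed sum taken over all matchings. The summand factors over connected components, so the cumulant is the sum over connected matchings.

Attach a disc to each two-colored cycle of the cubic graph $\pi_1\cup\pi_2\cup\sigma$. This gives a closed connected surface with Euler characteristic $2L-3L+(k+H+F)$, which is at most $2$. Finally, the letters are the edges of a connected bipartite graph on the $k$ traces and the $H$ cycles.
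\end{proof}

For the single trace $\tr Z^j$, the diagrams with $\chi=2$ correspond to the noncrossing partitions $NC(j)$; see~\cite{NS}. Hence
\begin{equation}\label{eq:nc}
\frac1n\E\tr Z^j=\sum_{\pi\in NC(j)}\prod_{V\in\pi}\kappa_{|V|}+O_j(1/n).
\end{equation}
The \emph{free cumulants} of a distribution are defined by inverting this relation, without the error term. The $k$th one is a polynomial in the first $k$ moments, and for $k\ge2$ it is unchanged by translating the distribution.

\begin{algorithm}[H]
\caption{Estimating the $k$th Moment Robustly}\label{alg:mom}
\begin{enumerate}
\item Set $m=n-2b$. For each set $J$ of $m$ observed rows, let $\hat\alpha(J)$ be $(d/m)^{k/2-1}$ times the $k$th free cumulant of the spectral distribution of $Y_JY_J^T/\sqrt{md}$.
\item Choose a set $\mathcal I$ of $n-b$ rows that minimizes the diameter of $\{\hat\alpha(J):J\subseteq\mathcal I\}$. Output any of these values.
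\end{enumerate}
\end{algorithm}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:mom}}

Constants in this proof may depend on $k$. First consider the clean sample. Let $Z_J$ be the analogue of $Z$ for the rows in $J$, and let $\Pi$ be the coordinate projection onto $J$. For $j\le k$, set
\[
f=\frac1n\tr Z^j,\qquad f_J=\frac1m\tr Z_J^j=\frac an\tr(\Pi Z\Pi)^j,\qquad a=(n/m)^{j/2+1}=1+O(\eta).
\]
Then
\[
\nabla_X(f_J-f)=\frac{2j}{n\sqrt{nd}}\big[a\,\Pi(\Pi Z\Pi)^{j-1}\Pi-Z^{j-1}\big]X\Lambda .
\]
With $a$ replaced by $1$, the bracket has rank at most $2jb$. Its Frobenius norm is therefore $O(\sqrt{\eta n}\,\|Z\|^{j-1})$.

We apply the Gaussian inequality $\|g-\E g\|_{L^r}\le C\sqrt r\,\|\nabla g\|_{L^r}$. By~\eqref{eq:norm} and the standard tail bound for $\|X\|$, for $2\le r\le n+2$ we get
\[
\|f-\E f\|_{L^2}\le C/n,\qquad \|(f_J-f)-\E(f_J-f)\|_{L^r}\le C\sqrt{r\eta}/n .
\]
If $b=0$ then $f_J=f$. Otherwise take $r=2+\log\binom n{2b}=O(\eta n\log(1/\eta))$. In both cases,
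\[
\E\max_J|f_J-\E f_J|\le C\xi,\qquad \xi=\frac1n+\frac{\eta\sqrt{\log(1/\eta)}}{\sqrt n}.
\]
Now use~\eqref{eq:nc} with $m$ in place of $n$. With probability $3/4$, every subset $J$ of the clean sample satisfies $|\hat\alpha(J)-\alpha_k|\le\Delta:=C(d/n)^{k/2-1}\xi$.

On this event, a set of $n-b$ uncorrupted rows has diameter at most $2\Delta$, and so the chosen set $\mathcal I$ does too. Since $\mathcal I$ contains at least $m$ uncorrupted rows, one of its values is within $\Delta$ of $\alpha_k$. The output is thus within $3\Delta$. \qed

\section{From Corrupted Samples to the Spectrum}\label{sec:spec}

For the whole spectrum we need a growing number of moments, and we assume only a fourth moment of $X$. Resolvents handle both points. For a set $J$ of $m$ rows, a distribution $p$ on $[0,1]$, and $u\in[1,4]$, define
\[
g_J(u)=\frac1m\tr\Big(\frac{Y_JY_J^T}{d}+uI\Big)^{-1},\qquad \Psi_p(x)=\int\frac{\lambda}{1+x\lambda}\,dp(\lambda).
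\]
The residual in the Marchenko--Pastur equation is
\[
\res(J,p)=\max_{u\in\{1,1+1/d,\dots,4\}}\Big|1-g_J(u)\Big(u+\Psi_p\big(\tfrac md\,g_J(u)\big)\Big)\Big|.
\]
For any data, $0\le g_J\le1/u$ and $|g_J'|\le1$. The expression inside the absolute value is $O(1)$-Lipschitz in $u$ and in the value of $g_J$.

\begin{lemma}\label{lem:mp}
Let $n\ge\sqrt d$ and $(1-2\eta_0)n\le m\le n$. With probability $3/4$, every set $J$ of $m$ rows of the clean sample satisfies $\res(J,p_\Sigma)\le Cd^{-1/4}$.
\end{lemma}

The proof is in Appendix~\ref{ap:mp}. To turn a small residual into a small error, we use the following result.

\begin{fact}[{\cite[Proposition 1]{KV}}]\label{fact:kv}
If two distributions on $[-1,1]$ have vectors $\alpha,\alpha'$ of first $k$ moments, then their Wasserstein distance is at most $C/k+C3^k\|\alpha-\alpha'\|_2$.
\end{fact}

\begin{lemma}\label{lem:stable}
Let $J$ be any set of $m\le d$ rows, and let $1/d\le\delta\le1/10$. If $\res(J,p)\le\delta$ and $\res(J,p')\le\delta$, then $W_1(p,p')\le C\log(2d/m)/\log(1/\delta)$.
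\end{lemma}

\begin{proof}
The residual at $u=1$ gives $g_J(1)\ge(1-\delta)/2$, and $g_J(4)\le1/4$. So the range of $g_J$ contains $[1/4,1/3]$. On that interval, the function
\[
h(z)=\Psi_p(mz/d)-\Psi_{p'}(mz/d)
\]
is therefore $O(\delta)$. It is also analytic and bounded by $4$ on $|z|\le1/2$. The two-constants theorem, applied to this disc slit along $[1/4,1/3]$, gives $|h|\le C\delta^c$ on $|z|=1/8$.

The coefficient of $z^{j-1}$ in $h$ is $(-m/d)^{j-1}$ times the difference of the $j$th moments. By Cauchy's estimate, that difference is at most $C(8d/m)^j\delta^c$. Fact~\ref{fact:kv} now gives $W_1(p,p')\le C/k+C(24d/m)^k\delta^c$. Take $k=\lfloor c_1\log(1/\delta)/\log(2d/m)\rfloor$ with $c_1$ small. If this $k$ is zero, the claim is trivial.
\end{proof}

\begin{algorithm}[H]
\caption{Estimating the Spectrum Robustly}\label{alg:spec}
Let $p$ range over distributions on $\{0,1/d,\dots,1\}$.
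\begin{itemize}
\item \emph{Exhaustive version.} Over all $p$ and all sets $\mathcal I$ of $n-b$ observed rows, minimize $\max\{\res(J,p):J\subseteq\mathcal I,\ |J|=n-2b\}$. Output the minimizing $p$.
\item \emph{Efficient version.} Output the $p$ that minimizes $\res([n],p)$. This is a linear program, as in~\cite{EK}.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}, and of Theorem~\ref{thm:eff}(a)]
Both bounds are trivial if $n<\sqrt d$. Rounding $p_\Sigma$ to the grid changes residuals by $O(1/d)$.

In the exhaustive version, Lemma~\ref{lem:mp} shows that a set of uncorrupted rows has objective value $O(d^{-1/4})$. The minimizer $(\mathcal I,\hat p)$ does at least as well. The set $\mathcal I$ contains a set $J$ of $n-2b$ uncorrupted rows, and on $J$ both $\hat p$ and $p_\Sigma$ have residual $O(d^{-1/4})$. Lemma~\ref{lem:stable} finishes the proof.

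In the efficient version, the corruption has rank at most $b$. By interlacing of singular values, it changes $g_{[n]}(u)$ by at most $\eta$. So both $p_\Sigma$ and $\hat p$ have residual $O(\eta+d^{-1/4})=O(\eta^{1/4})$ on the observed data. Lemma~\ref{lem:stable} applies unless $\eta$ exceeds a constant, in which case the bound is trivial.
\end{proof}

\section{Statistical Lower Bounds}\label{sec:lower}

\subsection{A Path of Spectra}\label{sec:family}

As in~\cite{KV,JMSS}, we match moments using Chebyshev polynomials $T_k$. For $3\le k\le d$ and $|\theta|\le1/2$, the monic polynomial
\[
R_\theta(\lambda)=2\cdot8^{-k}\big(T_k(4\lambda-3)-\theta\big)
\]
has simple roots $\lambda_1,\dots,\lambda_k\in(1/2,1)$. Let $\Sigma_\theta$ be diagonal, with a block of $q=\lfloor d/k\rfloor$ copies of each root and all remaining entries equal to $1$.

By Newton's identities, the first $k-1$ moments do not depend on $\theta$, and $\alpha_k$ is linear in $\theta$ with slope at least $8^{-k}$. Write $4\lambda_j-3=\cos\phi_j$. As $\theta$ runs over its range, each $\phi_j$ sweeps the middle third of one of the intervals $[i\pi/k,(i+1)\pi/k]$. Concavity of the sine then gives
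\begin{equation}\label{eq:sep}
W_1(p_{\Sigma_{-1/2}},p_{\Sigma_{1/2}})\ge\frac qd\cdot\frac14\cdot\frac23\ge\frac1{12k}.
\end{equation}

\begin{lemma}\label{lem:speed}
Let $3\le k\le n/4$, and let the data be Gaussian with covariance $\Sigma_\theta$. Every bounded measurable function $f$ of $YY^T$ satisfies
\[
\Big|\frac{d}{d\theta}\E_\theta f\Big|\le v_k\sqrt{\Var_\theta f},\qquad v_k=d\,(0.6\,n/d)^{k/2}.
\]
\end{lemma}

\begin{proof}
The function $h(\Sigma)=\E_\Sigma f$ is smooth on positive definite matrices and depends only on the eigenvalues. Let $\psi_j$ be its derivative in one diagonal entry of block $j$. Then
\[
\frac d{d\theta}\E_\theta f=2q\,8^{-k}\sum_j\frac{\psi_j}{R_\theta'(\lambda_j)}.
\]
We will express this sum in many nearly orthogonal ways.

Let $\mathcal C$ be a cycle through $k$ coordinates, one from each block. There are $N=q^k(k-1)!/2$ such cycles. Add symmetric off-diagonal entries $x_1,\dots,x_k$ to $\Sigma_\theta$ along the edges of $\mathcal C$. The characteristic polynomial of the affected $k\times k$ submatrix becomes $R_\theta-2x_1\cdots x_k$, plus terms divisible by some $x_i^2$. Its roots are simple, so
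\[
\partial_{x_1}\cdots\partial_{x_k}h\big|_{x=0}=2\sum_j\frac{\psi_j}{R_\theta'(\lambda_j)}.
\]
We can also compute this derivative by differentiating the Gaussian density. Write $Y=X\Sigma_\theta^{1/2}$ and $\mathcal C=(c_1,\dots,c_k)$. The derivative equals $\E[fH_{\mathcal C}]$, where, with $a_0=a_k$,
\[
H_{\mathcal C}=\frac1{\lambda_1\cdots\lambda_k}\sum_{a_1,\dots,a_k\in[n]}\ \prod_{i=1}^k\big(X_{a_{i-1}c_i}X_{a_ic_i}-\mathbf 1_{a_{i-1}=a_i}\big).
\]
Thus $\frac d{d\theta}\E_\theta f=q\,8^{-k}\,\E[f\bar H]$, where $\bar H$ is the average of the $H_{\mathcal C}$. It has mean zero.

Cycles on different vertex sets give orthogonal polynomials. For two cycles on the same set, Wick's formula writes $\E[H_{\mathcal C}H_{\mathcal C'}]$ as a sum over the $2^k$ ways of identifying their half-edges at each vertex. A choice of $\mathcal C'$ and of an identification gives a perfect matching of the $2k$ half-edges of $\mathcal C$, and different choices give different matchings. The contribution is at most $4^kn^\ell$, where $\ell$ is the number of cycles that this matching forms with the edges of $\mathcal C$. The sum of $n^\ell$ over all perfect matchings is $n(n+2)\cdots(n+2k-2)\le(3n/2)^k$. Hence $\E\bar H^2\le(6n)^k/N$.

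Finally, $N\ge(d/2e)^k/(2k)$. Cauchy--Schwarz gives the claim, since $q\sqrt{2k}\le d$ and $12e/64<0.6$.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:mom} and~\ref{thm:main}}

Conjugate $\Sigma_\theta$ by a uniformly random orthogonal matrix. Given its Gram matrix, the data matrix is then uniform among all matrices with that Gram matrix. It suffices to find $\theta,\theta'$ for which the observations can be made to have laws within total variation distance $1/10$. No estimator can then achieve an error below half the distance between the two targets.

\medskip\noindent\emph{Without corruption.} Lemma~\ref{lem:speed}, applied to indicators, bounds the total variation distance by $v_k|\theta-\theta'|/2$. The choice $|\theta-\theta'|=\min\{1,1/(5v_k)\}$ gives the $1/n$ term of Theorem~\ref{thm:mom}. For Theorem~\ref{thm:main}, take the least $k\ge3$ with $v_k\le1/5$. It satisfies $k\le C\log d/\log(2d/n)\le C'\log n\le n/4$, and~\eqref{eq:sep} gives the bound.

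\medskip\noindent\emph{With corruption.} We use a transport argument in the spirit of Marton~\cite{Mar}. Define the distance between two Gram matrices as the least number of indices whose deletion makes them equal. This is a bounded, lower semicontinuous metric. If $f$ is $1$-Lipschitz for it, then changing one sample changes $f(YY^T)$ by at most $1$. For the fixed covariance $\Sigma_\theta$ the samples are independent, so $\Var_\theta f\le n/4$ by the Efron--Stein inequality.

By Lemma~\ref{lem:speed} and Kantorovich--Rubinstein duality~\cite[Theorem 1.14]{Vil}, the two Gram matrices can be coupled at expected distance at most $v_k\sqrt n\,|\theta-\theta'|/2$. Take $|\theta-\theta'|=\min\{1,\eta\sqrt n/(5v_k)\}$. The distance is then at most $\eta n$ with probability at least $9/10$.

Two Gram matrices that agree on a set $J$ are realized by data matrices whose rows in $J$ agree. Multiplying both by the same uniform orthogonal matrix lifts the coupling to the data. Given data from $\theta$, the adversary draws the coupled data from $\theta'$, and substitutes it whenever at most $\eta n$ rows differ. This gives the $\eta/\sqrt n$ term of Theorem~\ref{thm:mom}. \qed

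\section{Disguising a Spectrum}\label{sec:hard}

We use the notation of Section~\ref{sec:mom}, with primes for quantities belonging to $\Sigma'$. Theorem~\ref{thm:hard} follows from the next proposition.

\begin{proposition}\label{prop:hard}
Fix $c>0$, and suppose $\sqrt{n/d}\le\rho\le d^{-c}$. Let $\eta n$ be a positive integer. Let $\Sigma,\Sigma'$ have eigenvalues in $[1/2,1]$ and the same first two moments. Set $r_j=\min\{j,4\}$ and $a_j=(\kappa_j-\kappa_j')/\eta^{r_j}$, and suppose that
\[
|a_3|\le\rho\,n^{-1/4},\qquad |a_j|\le\rho^{j-2}\quad(j\ge4).
\]
Then, for large $d$, a polynomial-time $\eta$-adversary disguises $\Sigma$ as $\Sigma'$ to degree $d^{c'}$, where $c'>0$ depends only on $c$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply the proposition with $b/n\ge\eta/2$ in place of $\eta$. In case (a), take $\rho=(n/d)^{1/4}$. Then $a_j=0$ for $j<k$, and $|a_j|\le\rho^{2(j-2)}/\rho^{k-2}\le\rho^{j-2}$ for $j\ge k$. In case (b), take $\rho=d^{-c/2}$. The hypotheses hold because $n^{3/4}/\sqrt d\le d^{-3c/4}$ and $\sqrt{n/d}\le\rho\,d^{-1/6}$. For the last assertion, use~\eqref{eq:sep} with the least $k$ allowed by (a), which is $O(1+\log(1/\eta)/\log(d/n))$.
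\end{proof}

The proof of the proposition has three steps. We first alter the Gram matrix so that its cumulants take a prescribed form. We then show that polynomials cannot detect this form. Finally, we realize the altered matrix by samples. Constants in this section depend only on $c$.

\subsection{The Adversary}

Choose a uniformly random set $B$ of $\eta n$ rows. Let $\Pi_B$ be the coordinate projection onto $B$, and let $\Pi_G=I-\Pi_B$. Set
\[
s_i=\eta-\mathbf 1_{i\in B},\qquad \Gamma=\diag(s)=\eta\Pi_G-(1-\eta)\Pi_B,\qquad K=\lceil2/c\rceil .
\]
A \emph{word} with $e\ge0$ letters is a product $w(Z)=\Pi_0Z\Pi_1\cdots Z\Pi_e$, with each $\Pi_i\in\{\Pi_G,\Pi_B\}$. The adversary will replace $Z$ by
\begin{equation}\label{eq:adv}
\tilde Z=Z+\sum_{t=1}^K\rho^t\,\phi_t(Z).
\end{equation}
Here $\phi_t$ is a symmetric linear combination of words with at most $t+1$ letters, each of which begins or ends with $\Pi_B$. In particular, $\Pi_G\tilde Z\Pi_G=\Pi_GZ\Pi_G$, so only the rows and columns in $B$ change.

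\begin{lemma}\label{lem:normal}
The $\phi_t$ can be chosen, with bounded coefficients that do not depend on $B$, so that conditionally on $B$,
\begin{equation}\label{eq:target}
\cK_{\tilde Z}(\Theta)-\cK_{Z'}(\Theta)=\sum_{k=3}^{K+2}\frac{na_k}{2k}\tr\big((\Gamma\Theta)^{r_k}\Theta^{k-r_k}\big)+\sum_{k\ge1}\mathcal E_k(\Theta).
\end{equation}
Here $\mathcal E_k$ is a linear combination of products of traces of words in $\Theta$. Each product has $k$ letters in total, and each trace has at least one. The absolute values of the coefficients of $\mathcal E_k$ sum to at most $(Ck)^{Ck}\rho^{k/6}$.
\end{lemma}

\begin{proof}
\emph{Expansion.} The degree-$k$ part of $\cK_{\tilde Z}$ is $(n/2)^k/k!$ times the $k$th cumulant of $\tr\Theta\tilde Z$. Write $Z$ as a sum of four words, and expand this cumulant by Lemma~\ref{lem:diagram}. Only diagrams with all $q_h\ge2$ contribute.

Give \emph{order} $0$ to the four words of $Z$, order $t$ to the words of $\phi_t$, and order $q-2$ to a factor $\kappa_q$. Note that $|\kappa_q|\le\rho^{q-2}$. The order of a term is the sum of the orders of its factors. A loop that contains no $\Theta$ contributes a number in $[0,n]$. So a term of order $t$, in which $\ell\ge1$ loops contain $\Theta$, has the form
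\[
(\text{coefficient})\cdot\rho^t\,n^{\chi-\ell}\cdot(\text{product of $\ell$ traces of words in }\Theta).
\]
Call the term \emph{leading} if $\chi=2$ and $\ell=1$. All other terms have $n^{\chi-\ell}\le1$. A word with no letters is deterministic, and contributes just one term of degree one, which we also count as leading.

A diagram of degree $k$ has $L\le(K+1)k$ letters. Hence, if the coefficients of the $\phi_t$ are bounded, the absolute coefficients of the terms of degree $k$ sum to at most $(Ck)^{Ck}$. The orders of the $k$ words sum to at least $L-k$, and $\sum_h(q_h-2)=L-2H$. Since $L\ge k+H-1$, we obtain
\begin{equation}\label{eq:order}
t\ge2L-k-2H\ge k-2 .
\end{equation}
The terms of order zero sum to $(n/4)\kappa_2\tr\Theta^2$, which is also the quadratic part of $\cK_{Z'}$.

\medskip\noindent\emph{Which terms need correcting.} Let $\cK^*$ be $\cK_{Z'}$ plus the first sum in~\eqref{eq:target}. Expand it into words, and count its degree-$k$ terms as leading terms of order $k-2$. For $k\le K+2$ their coefficients are bounded, by the hypothesis on $a_k$.

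For $3\le k\le K+2$, the word with $k$ letters that uses only $\Pi_G$ appears in $\cK^*-\cK_Z$ with coefficient
\[
\frac n{2k}\big(\kappa_k'+a_k\eta^{r_k}-\kappa_k\big)=0 .
\]
Every term of $\cK_{\tilde Z}-\cK_Z$ uses a word from some $\phi_t$, and so has a $\Theta$ next to a $\Pi_B$. By~\eqref{eq:order}, it follows that every leading term of $\cK_{\tilde Z}-\cK^*$ of order $t\le K$ can be written as
\begin{equation}\label{eq:defect}
a\,\rho^t\,\frac n2\tr\big(\Theta\,w(\Theta)\big),
\end{equation}
where $w$ begins with $\Pi_B$ and has $e\le t+1$ letters.

\medskip\noindent\emph{Correcting them.} To cancel~\eqref{eq:defect}, add $-a\kappa_2^{-e}(w+w^T)/2$ to $\phi_t$. Terms of order below $t$ are unaffected. A new term of order exactly $t$ uses the new word once, takes all its other words from $Z$, and has every $q_h=2$. By connectedness, each of those other words is paired with a letter of $w$. The degree of the term is therefore at most $e+1$.

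In degree $e+1$, every letter of $w$ is paired in this way. The covariance of $Z_{ij}$ with $(n/2)\tr\Theta Z$ is $\kappa_2\Theta_{ij}$, so each letter is replaced by $\kappa_2\Theta$. These terms sum to exactly the negative of~\eqref{eq:defect}.

We proceed through $t=1,\dots,K$, and for each $t$ through the degrees $t+2,\dots,1$. This removes all leading terms of order at most $K$ in a bounded number of steps. The coefficients stay bounded because $\kappa_2\ge1/4$.

Each remaining term either is not leading and has order $t\ge1$, or has order $t>K$. In the second case $n\rho^{t/2}\le1$. So in both cases its factor $\rho^tn^{\chi-\ell}$ is at most $\rho^{t/2}$. Finally, $t\ge\max\{1,k-2\}\ge k/3$.
\end{proof}

\subsection{Polynomial Tests}

Put $M=\sqrt n\,Z$, and define $\tilde M$ and $M'$ in the same way. Gradients are taken in the space of symmetric matrices with the Frobenius inner product, and tensors carry the Euclidean norm.

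\begin{lemma}\label{lem:markov}
If $\Phi$ is a polynomial of degree at most $D\le\sqrt d$, then for all $k\ge1$,
\[
\E\|\nabla^k\Phi(M')\|^2\le(16D)^k\,\Var\,\Phi(M').
\]
\end{lemma}

\begin{proof}
As a function of the Gaussian matrix $X$, $\Phi(M')$ has degree at most $2D$. Its Hermite expansion gives $\E\|\nabla_X\Phi\|^2\le2D\,\Var\,\Phi$. Also $\nabla_X\Phi=2d^{-1/2}(\nabla\Phi)X\Lambda'$. So $\|\nabla\Phi\|^2\le4\|\nabla_X\Phi\|^2$ whenever the least singular value of $X$ is at least $\sqrt d/2$.

That event fails with probability $e^{-\Omega(d)}$. By Cauchy--Schwarz and Gaussian hypercontractivity, the failure event contributes at most a fraction $C^De^{-\Omega(d)}\le1/2$ of $\E\|\nabla\Phi\|^2$. This proves the case $k=1$. Applying it to each coordinate of $\nabla^{k-1}\Phi$ gives the general case.
\end{proof}

Let $\Phi$ have degree at most $D=d^{c'}$, with $\E\Phi(M')=0$ and $\Var\,\Phi(M')=1$. Write $\Delta_B(\Theta)$ for the right side of~\eqref{eq:target}. The formal moment generating functions of $\tilde Z$ and $Z'$ differ by the factor $e^{\Delta_B}$. Therefore
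\begin{equation}\label{eq:operator}
\E[\Phi(\tilde M)\mid B]=\E\big[\big(e^{\Delta_B(2\nabla/\sqrt n)}\Phi\big)(M')\big].
\end{equation}
Only finitely many terms of the exponential act nontrivially on $\Phi$.

In each degree $k$, $\Delta_B$ has at most two pieces: the term involving $\Gamma$, and $\mathcal E_k$. After the substitution $\Theta=2\nabla/\sqrt n$, each piece acts as $\Phi\mapsto\langle T_B,\nabla^k\Phi\rangle$. We take $T_B\in(\mathbb R^{n\times n})^{\otimes k}$ to be the coefficient tensor obtained by writing out the traces, without symmetrizing. Let $\bar B$ be an independent copy of $B$, with vector $\bar s$, and set $\omega=\langle s,\bar s\rangle/\sqrt n$.

A product of traces of words with $k$ letters has a $0/1$ coefficient tensor with at most $n^k$ ones. For the piece $\mathcal E_k$, this gives $\|T_B\|\le2^k(Ck)^{Ck}\rho^{k/6}$. For the other piece, with $r=r_k$,
\[
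\tr\big((\Gamma\Theta)^r\Theta^{k-r}\big)=\sum_{i_1,\dots,i_k}s_{i_1}\cdots s_{i_r}\,\Theta_{i_1i_2}\cdots\Theta_{i_ki_1},
\]
and so
\[
|\langle T_B,T_{\bar B}\rangle|\le4^ka_k^2\,n^{2-r/2}|\omega|^r\le4^k\rho^{2(k-2)}|\omega|^r.
\]
This is where four factors of $s$ are used: they cancel the $n^2$. With only three, we need the stronger hypothesis on $a_3$. In all cases, after enlarging $C$,
\[
|\langle T_B,T_{\bar B}\rangle|\le\epsilon_k^2(1+|\omega|)^4,\qquad\epsilon_k=(Ck)^{Ck}\rho^{k/6}.
\]

Now $\langle s,\bar s\rangle=|B\cap\bar B|-\eta^2n$. Hoeffding's inequality for sampling without replacement gives $\E(1+|\omega|)^{4j}\le(Cj)^{2j}$. Hence, for any $j$ pieces of degrees $k_1,\dots,k_j$,
\[
\Big\|\E_B\bigotimes_{i=1}^jT^{(i)}_B\Big\|^2=\E_{B,\bar B}\prod_{i=1}^j\langle T_B^{(i)},T_{\bar B}^{(i)}\rangle\le(Cj)^{2j}\prod_{i=1}^j\epsilon_{k_i}^2 .
\]
Expand the exponential in~\eqref{eq:operator}, average over $B$, and apply Lemma~\ref{lem:markov}. If $c'$ is small enough, we obtain
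\begin{equation}\label{eq:advantage}
|\E\Phi(\tilde M)|\le\sum_{j\ge1}\frac{(Cj)^j}{j!}\Big(2\sum_{1\le k\le D}\epsilon_k(16D)^{k/2}\Big)^j\le C\rho^{1/12}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hard}}

It remains to produce samples. Suppose that $\|Z\|\le\rho^{-1/2}$. Then~\eqref{eq:adv} gives $\|\tilde Z\|\le2\rho^{-1/2}$. Since $\sqrt{nd}\le\rho d$ and $\tr\Sigma\ge d/2$, the matrix
\[
\tilde W=\tr(\Sigma)I+\sqrt{nd}\,\tilde Z
\]
is positive definite. It agrees with $YY^T$ outside the rows and columns in $B$. The adversary keeps the samples outside $B$, and draws the others uniformly subject to the Gram matrix being $\tilde W$. This is possible because $n\le d$. If $\|Z\|>\rho^{-1/2}$, the adversary changes nothing. The coefficients of the $\phi_t$ come from a bounded calculation, so the adversary runs in polynomial time.

By~\eqref{eq:norm}, the exceptional event has probability $e^{-\Omega(1/\rho)}$. To bound its effect, expand $\Phi$ in a Taylor series around an independent copy of $M'$ and use Lemma~\ref{lem:markov}. The entries of $M$, $\tilde M$ and $M'$ are polynomials of bounded degree in Gaussian variables, with $L^2$ norms at most $d^C$. Hypercontractivity then gives $\E\Phi(M)^2+\E\Phi(\tilde M)^2\le d^{CD}$. So the exceptional event changes~\eqref{eq:advantage} by at most $d^{CD}e^{-\Omega(d^c)}$. For small $c'$, the total is at most $1/D$.

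Because $\tr\Sigma=\tr\Sigma'$, this proves the claim for polynomials in the Gram matrix. The laws $P$ and $Q$ are both invariant under right multiplication by orthogonal matrices. Averaging a general polynomial over this action preserves both of its means, and does not increase its variance under $P$. By the first fundamental theorem of invariant theory, the average is a polynomial in the Gram matrix, of no larger degree. \qed

\appendix

\section{Proof of Lemma~\ref{lem:mp}}\label{ap:mp}

We first show that the mean of $g_J$ nearly solves the equation, by the usual leave-one-out argument. We then prove concentration uniformly over $J$.

\medskip\noindent\emph{The mean.} Fix $J$ and $u$, and write $Y$ for $Y_J$. Let $G=(YY^T/d+uI)^{-1}$ and $R=(I+Y^TY/(ud))^{-1}$. Let $R_a$ be $R$ with row $a$ omitted. Then $\|R_a\|\le1$, and $R_a-R$ has rank at most one and norm at most one. The Schur complement and Sherman--Morrison formulas give
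\begin{equation}\label{eq:schur}
\frac1{G_{aa}}=u+\frac{y_a^TR_ay_a}{d},\qquad I=R+\frac1d\sum_aG_{aa}R_ay_ay_a^T .
\end{equation}
For a fixed matrix $A$ we have $\Var(y_a^TAy_a)\le C\beta d\|A\|^2$. The Efron--Stein inequality gives $\Var\tr(\Sigma R)\le m$. Put $h=u+\E\tr(\Sigma R)/d$. Both $h$ and $1/G_{aa}$ are at least $1$, so the first identity yields $\E|G_{aa}-1/h|^2\le C/d$. In particular, $\E g_J=1/h+O(d^{-1/2})$.

Multiply the second identity by $A=\Sigma(I+\frac m{dh}\Sigma)^{-1}$, and take the expected trace divided by $d$. Replacing $G_{aa}$ by $1/h$, averaging over $y_a$, and replacing $R_a$ by $R$ gives
\[
\Psi_{p_\Sigma}\Big(\frac m{dh}\Big)=\frac{\tr A}d=\frac1d\E\tr\Big(R\big(I+\tfrac m{dh}\Sigma\big)A\Big)+O(d^{-1/2})=h-u+O(d^{-1/2}).
\]
So the residual evaluated at $\E g_J$ is $O(d^{-1/2})$.

\medskip\noindent\emph{Concentration.} We follow~\cite{GZ}. The function $x\mapsto1/(x^2+u)$ has an integrable second derivative. It is therefore a difference of two even, convex, $O(1)$-Lipschitz functions. Summing over the singular values of $X_JS/\sqrt d$ writes $g_J(u)$ as a difference of two convex functions of $X$, each $O(1/\sqrt{md})$-Lipschitz in Frobenius norm.

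Let $X'$ be $X$ with all entries exceeding $d^{1/4}$ in absolute value set to zero. Then $\E\|X-X'\|_F^2\le\beta n\sqrt d$. Hence the expected maximum, over $J$ and $u$, of $|g_J(X)-g_J(X')|$ is $O(d^{-1/4})$. Talagrand's inequality for convex functions of bounded independent variables gives
\[
\Pr\big[|g_J(X')-\E g_J(X')|>t\,d^{-1/4}\big]\le Ce^{-ct^2m}.
\]
There are at most $2^n(3d+1)$ pairs $(J,u)$, and $d\le n^2$. A union bound with $t$ a large constant, together with Markov's inequality for the truncation error, completes the proof. \qed

\section{Proof of Theorem~\ref{thm:eff}(b)}\label{ap:three}

We use the sum-of-squares method for robust estimation~\cite{HL,KSS}, with a tensor certificate of the kind used in~\cite{HSS}.

Take three disjoint groups of $q=\lfloor n/3\rfloor$ samples, with clean data matrices $Y_1,Y_2,Y_3$. The indices $i,j,k$ range over the three groups respectively. Set
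\[
A_{ij}=\frac{\langle y_i,y_j\rangle}{\sqrt d},\qquad T_{ijk}=A_{ij}A_{jk}A_{ki},\qquad \theta^*=\E T_{ijk}=\frac{\alpha_3}{\sqrt d},\qquad N_{ijk}=T_{ijk}-\theta^* .
\]

\begin{lemma}\label{lem:cert}
With probability $3/4$, the inequality
\begin{equation}\label{eq:cert}
\Big(\sum_{i,j,k}N_{ijk}u_iv_jw_k\Big)^2\le Cn^{9/2}\log^3n
\end{equation}
has a constant-degree sum-of-squares proof from the axioms that $u,v,w$ are $0/1$ vectors.
\end{lemma}

\begin{proof}
Let $A=(A_{jk})$, and define $F_{jk}=A_{jk}\,y_j^T\Sigma y_k/d-\theta^*$. With $U_j=y_jy_j^T-\Sigma$, we have
\[
\sqrt d\,F_{jk}=\frac1d\big(\tr(U_j\Sigma U_k)+\tr(U_j\Sigma^2)+\tr(U_k\Sigma^2)\big).
\]
This kernel has bounded fourth moment. The covariance of $U_j$ has norm at most $2$, so the associated integral operator has norm $O(d^{-1/2})$. Separating the terms with repeated indices gives $\E\tr(FF^T)^2\le C(n^3+n^4/d)/d^2\le Cn$. Together with standard Gaussian norm bounds, this shows that with probability $0.9$,
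\[
\|Y_2\|,\|Y_3\|\le C\sqrt d,\qquad\|A\|\le C\sqrt n,\qquad\|F\|\le Cn^{1/4}.
\]

Condition on $Y_2,Y_3$ in this event. The slices $N_i=(N_{ijk})_{j,k}$ are then i.i.d.\ with mean $F$. They satisfy $\|N_i\|\le C\sqrt n\,(1+\max_lA_{il}^2)$, where $l$ ranges over the second and third groups. By Cauchy--Schwarz, the left side of~\eqref{eq:cert} is at most
\[
q\sum_i(v^TN_iw)^2=q\,(v\otimes v)^T\Big[\sum_i\big(N_i\otimes N_i-\E[N_i\otimes N_i]\big)\Big](w\otimes w)+q^2\,\E(v^TN_iw)^2 .
\]
By symmetrization and the matrix Khintchine inequality, the bracket has expected norm at most $Cn^{3/2}\log^3n$. With probability $0.9$, this bounds the first term as required.

For the second term, $v^TN_iw$ has mean $v^TFw$, whose square is at most $Cn^{5/2}$. Its variance is at most $2\|Y_2^T\diag(v)A\diag(w)Y_3/d\|_F^2\le Cn^2$. Each step is either Cauchy--Schwarz or a comparison of quadratic forms in monomials, so each has a constant-degree sum-of-squares proof.
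\end{proof}

Let $\tilde T$ be the tensor computed from the observed samples. Consider unknowns $z\in\{0,1\}^n$, $\theta\in[0,1]$ and $\hat N$, subject to
\[
\sum_az_a\ge n-b,\qquad z_iz_jz_k\big(\tilde T_{ijk}-\theta-\hat N_{ijk}\big)=0,
\]
and to the existence of a proof of~\eqref{eq:cert} for $\hat N$. As in~\cite{HL,KSS}, the coefficients of that proof are additional unknowns. By Lemma~\ref{lem:cert}, this system has the solution $(z^*,\theta^*,N)$, where $z^*$ indicates the uncorrupted rows. The estimator finds a constant-degree pseudo-expectation $\tilde\E$ for the system by semidefinite programming, and outputs $\sqrt d\,\tilde\E\theta$.

Let $u,v,w$ be the restrictions of $(z_az_a^*)_a$ to the three groups. The constraints imply that each has sum at least $q-2b\ge n/8$, and that
\[
(\theta-\theta^*)\sum_{i,j,k}u_iv_jw_k=\sum_{i,j,k}(N_{ijk}-\hat N_{ijk})u_iv_jw_k .
\]
Squaring and applying both certificates gives $\tilde\E(\theta-\theta^*)^2\le Cn^{-3/2}\log^3n$. Hence the output is within $C\sqrt d\,n^{-3/4}\log^{3/2}n$ of $\alpha_3$. \qed

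\end{document}
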